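# Averaging over All Groupings for Efficient Conformal Counterfactual Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data-powered conformal counterfactual inference (SP-CCI) attaches an arbitrary group of $r$ synthetically labeled controls to each treated unit. This work asks what that choice costs, and what happens if one averages over all choices. The averaged betting wealth is exactly the wealth of a single *virtual sample*, formed by the roots of a finite free convolution. These roots violate the dependence assumptions of existing mean tests. We prove that they nevertheless give finite-sample p-values, and extend this result to all homogeneous multi-affine stable polynomials. For nondegenerate data, every one-sample mean test applied to a fixed grouping has a strictly suboptimal p-value exponent. For the best such test, the worst-case loss is exactly a factor $1+r$. Trying subexponentially many groupings recovers none of the loss. Averaging over all of them recovers it entirely for moderate signals, and an explicit refinement does so for all signals.

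## 1 Introduction

### 1.1 Context and Motivation

A hospital has given a therapy to a few patients and holds records of many who did not receive it. For an untreated patient, it wants an interval that covers the outcome under therapy. Conformal counterfactual inference [1] calibrates this interval on the treated patients. SP-CCI, due to Farzaneh, Zecchin and Simeone [2], also uses the controls. It labels them with a generative model, removes the resulting bias by prediction-powered inference [3], and selects the interval by risk control [4].

To obtain one i.i.d. sample from two samples of different sizes, SP-CCI assigns a group of controls to each treated unit, as in [5, 6]. Appendix H of [2] tries 200 reassignments and reports little change. For Hoeffding's bound, reassigning groups cannot matter, since the bound depends only on a sum. For variance-adaptive bounds it does matter, and this raises a question:

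> Does a fixed grouping discard evidence, and can one recover that evidence by using all groupings at once?

Both answers are yes. The missing evidence sits in an exponentially small fraction of the groupings, so sampling does not reveal it. The full average, however, has a closed form.

**Scope:** The importance weights are known and bounded, and the weight given to synthetic labels is fixed in advance. The generator is arbitrary. The paper is theoretical and reports no experiments.

**Coverage guarantee:** The proposed intervals satisfy the high-probability guarantee of [2] at every sample size.

### 1.2 Further Related Work and Main Contributions

A grouped sample can now be passed to very strong tests. Vlassis and Thomas [7] proved the validity of Gaffke's test, and Ming et al. [8] showed that it is first-order optimal for one sample in the Gaussian, moderate-deviation and large-deviation regimes. Ming et al. [9] proved that a constant bet may be chosen in hindsight without penalty. Zhu and Duchi [10] developed leave-one-out certificates of validity, and our validity proof is of that type. Appendix A gives further credits.

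The contributions are as follows.

- **Methodology:** We replace the grouped sample by a virtual sample that uses every control and does not depend on the order of the data.
- **Theory:** We extend finite-sample mean testing from independent observations to roots of stable polynomials (Theorem 4.2). We also determine the cost of grouping, which applies to all the tests above, and remove it (Theorem 4.4).
- **Applications:** In a randomized trial with an exact generator and abundant controls, our rule needs the smallest possible coverage margin. Every grouped rule needs at least $2-\alpha$ times as much (Proposition 5.1).

## 2 Problem Definition

We assume i.i.d. units and strong ignorability, and condition on the treatment indicators. There are $n$ treated units $(X_i,Y_i)$, with $Y_i=Y_i(1)$, and $N\ge n$ controls with covariates $\tilde X_j$. A fixed generator independently draws labels $\hat Y_i$ at $X_i$ and $\tilde Y_j$ at $\tilde X_j$.

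Given pre-trained quantile estimates, let
$$\Gamma_\eta(x)=[\hat q_{\rm lo}(x)-\eta,\ \hat q_{\rm hi}(x)+\eta],\qquad \ell_\eta(x,y)=\mathbf 1\{y\notin\Gamma_\eta(x)\}.$$
The test covariate has law $Q$, which may be that of the population or of the controls. The weights $w=dQ/dP_{X|T=1}\le B$ and $\tilde w=dQ/dP_{X|T=0}\le\tilde B$ are known. Write $L_\eta=\mathbb E_Q[\ell_\eta(X,Y(1))]$. For $\alpha,\delta\in(0,1)$, we seek a small $\hat\eta$ such that
$$\Pr(L_{\hat\eta}\le\alpha)\ge1-\delta.\tag{1}$$

## 3 Background: Calibration from a Fixed Grouping

The grouped approach can be written in three steps.

**1. Form nonnegative summands.** Fix a synthetic-label weight $\lambda\in(0,1]$, let $\theta=B+\lambda\tilde B-\alpha$, and set
$$a_i=\frac{B-w(X_i)[\ell_\eta(X_i,Y_i)-\lambda\ell_\eta(X_i,\hat Y_i)]}{\theta},\qquad b_j=\frac{\lambda[\tilde B-\tilde w(\tilde X_j)\ell_\eta(\tilde X_j,\tilde Y_j)]}{\theta}.$$
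The synthetic terms cancel in expectation, so $\mathbb Ea_i+\mathbb Eb_j=1+(\alpha-L_\eta)/\theta$. Hence $L_\eta>\alpha$ implies the null hypothesis
$$\mathcal H:\quad \mathbb Ea_i\le m_a,\quad \mathbb Eb_j\le m_b\quad\text{for some } m_a,m_b>0\text{ with } m_a+m_b=1.$$
A *p-value for $\mathcal H$* must be valid for all independent nonnegative summands that satisfy these constraints.

**2. Group.** A grouping $G$ is a sequence of disjoint sets $G_1,\dots,G_n$ of $r=\lfloor N/n\rfloor$ controls. It defines an i.i.d. sample and its betting wealth,
$$Z_i^G=a_i+\frac1r\sum_{j\in G_i}b_j,\qquad W_G(s)=\prod_{i=1}^n(1-s+sZ_i^G).$$
A *grouped p-value* is a function of $(Z_i^G)$ that is valid for every i.i.d. sample with mean at most one, on an interval $[0,C]$ containing the data. Examples are Hoeffding's bound, $1/\max_{s\in[0,1]}W_G(s)$ [9], and the tests of [7, 10].

**3. Select the widening.** Given p-values $p_\eta$, set
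$$\hat\eta=\inf\{\eta\ge0:\ p_{\eta'}\le\delta\text{ for all }\eta'\ge\eta\},\tag{2}$$
with $\inf\emptyset=\infty$. We use the last crossing because the debiased loss need not be monotone in $\eta$.

## 4 Efficient Conformal Inference with All Groupings

### 4.1 Generating the Virtual Sample

For a vector $x$, let $U_j(x)$ be the average of the products of $j$ entries with distinct indices. Set $U_0=1$, and $U_j=0$ when $j$ exceeds the length of $x$. Define
$$A_k=\sum_{j=0}^k\binom kjU_j(a)\,U_{k-j}(b),\qquad k\ge0.$$

**Proposition 4.1.** *The average of $W_G(s)$ over all groupings is*
$$W(s)=\sum_{k=0}^n\binom nkA_ks^k(1-s)^{n-k}=\prod_{j=1}^n(1-s+sz_j)\tag{3}$$
*for real numbers $0\le z_1\le\dots\le z_n\le\max a+\max b$. Each $z_j$ is nondecreasing in every observation. For $n\ge2$, the means and unbiased sample variances satisfy*
$$\bar z=\bar a+\bar b,\qquad \hat v_z=\hat v_a+\frac nN\hat v_b.\tag{4}$$

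We call $z$ the *virtual sample*. For $N=n$, the polynomial $\prod(t-z_j)$ is the finite free additive convolution [12] of $\prod(t-a_i)$ and $\prod(t-b_j)$.

Existing validity theorems do not cover $z$. For $n=N=2$, its entries are
$$\bar a+\bar b\pm\tfrac12\sqrt{(a_1-a_2)^2+(b_1-b_2)^2}.$$
If the four observations are fair bits, then $\mathcal H$ holds, yet the value $1-1/\sqrt2$ occurs only together with $1+1/\sqrt2$. Even after shuffling, the conditional mean of one entry given the other can exceed one.

### 4.2 Constructing Reliable Estimation Sets using the Virtual Sample

For $0\le z_1\le\dots\le z_d$ with $z_d>1$, let $s_0=-1/(z_d-1)$ and $W_j(s)=\prod_{l\ne j}(1-s+sz_l)$. Define
$$\mathsf p(z)=\frac{\int_{s_0}^0W_d(s)\,ds}{\int_{s_0}^1W_d(s)\,ds}.\tag{5}$$
This is the share of integrated wealth that lies on negative bets after the largest entry is deleted. Set $\mathsf p=1$ if $z_d\le1$.

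The virtual sample encodes $A_0,\dots,A_n$. A refinement also uses the terms with $k>n$. Let $i$ range over the observations of both samples, let $A_k^{(i)}$ be $A_k$ computed without observation $i$, and put
$$W^{(i)}(s)=\sum_{k=0}^{n-1}\binom{n-1}kA_k^{(i)}s^k(1-s)^{n-1-k},\qquad R_i=n\int_{s_0}^0W^{(i)}(s)\,ds.$$
The refined statistic is
$$\mathsf p^+=\max_i\frac{R_i}{R_i+\sum_{k\ge0}A_k^{(i)}},\tag{6}$$
with $\mathsf p^+=1$ if $z_n\le1$. The proposed interval uses (5) or (6) in (2).

### 4.3 Theoretical Guarantees

A polynomial is *multi-affine* if it has degree at most one in each variable. It is *stable* if it does not vanish when all variables have positive imaginary part.

**Theorem 4.2.** *Let $h$ be a stable, multi-affine, homogeneous polynomial of degree $d\ge1$ with nonnegative coefficients. Let $m$ be a positive vector with $h(m)=1$. Suppose that $x$ has independent nonnegative entries with $\mathbb Ex_i\le m_i$. Then the roots $z_1,\dots,z_d$ of $t\mapsto h(tm-x)$ are real and nonnegative, and for every $\delta\in(0,1)$,*
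$$\Pr\big(\mathsf p(z)\le\delta\big)\le\delta,\qquad \Pr\Big(\max_{s\in[0,1]}\prod_{j}(1-s+sz_j)\ge\frac1\delta\Big)\le\delta.$$

The choice $h=x_1\cdots x_d$ gives an ordinary independent sample, and $h=A_n$ gives the virtual sample. The theorem also reaches beyond sums of means. If $\sum_im_iv_iv_i^\top=I$, then $h(x)=\det(\sum_ix_iv_iv_i^\top)$ qualifies, so both inequalities hold for the eigenvalues of this random matrix.

**Theorem 4.3.** *The statistics $\mathsf p^+$, $\mathsf p$ and $1/\max_{[0,1]}W$ are p-values for $\mathcal H$, and $\mathsf p^+\le\mathsf p$. With any one of them, rule (2) satisfies (1) for every generator and all $N\ge n\ge1$.*

To measure the cost of grouping, let $N=rn$ for a fixed integer $r$. Let $a_i\sim\mu$ and $b_j\sim\nu$ be bounded, with positive means whose sum exceeds one. The *exponent* of a p-value is the limit in probability of $-n^{-1}\log p$, and upper bounds on it are also meant in probability. Define
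$$I^{\rm grp}=\max_{s\in[0,1]}\mathbb E\log(1-s+sZ_1^G),\qquad I^*=\inf_{\mu',\nu'}\big\{\mathrm{KL}(\mu\|\mu')+r\,\mathrm{KL}(\nu\|\nu')\big\},$$
where $\mu',\nu'$ range over laws on $[0,\infty)$ whose means sum to at most one. Finally, let $(\tau,\xi,\omega)$ maximize
$$F=\mathbb E\log(\xi+\tau a_1)+r\,\mathbb E\log(\omega+\tau b_1/r)\tag{7}$$
over nonnegative triples with $\tau+\xi+r\omega=1+r$.

**Theorem 4.4.**

1. *Every grouped p-value has exponent at most $I^{\rm grp}$, and this value is attained. The same bound holds for the smallest grouped p-value over any $e^{o(n)}$ groupings chosen independently of the data.*
2. *No p-value for $\mathcal H$ has exponent above $I^*$, and $\mathsf p^+$ attains $I^*$. If $\tau<1$, then $\mathsf p$ and $1/\max_{[0,1]}W$ also attain $I^*$.*
3. *We have $I^{\rm grp}\le I^*\le(1+r)I^{\rm grp}$. The first inequality is strict whenever neither $\mu$ nor $\nu$ is a point mass. The second can be an equality.*

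The condition $\tau<1$ describes moderate signals: it holds near any nondegenerate pair of laws on the boundary of $\mathcal H$. There, plain averaging closes the entire gap.

At the usual $n^{-1/2}$ scale, the virtual sample matches a Wald test with known variance, as Gaffke's test on grouped data also does [8].

**Proposition 4.5.** *Let $n\to\infty$ and $N/n\to r\in[1,\infty]$. Suppose that the score $\max\{\hat q_{\rm lo}(X)-Y,\,Y-\hat q_{\rm hi}(X)\}$ has a continuous law for both real and synthetic labels, and that $L_\eta=\alpha$ has a unique solution $\eta^*>0$. Suppose also that $\sigma^2=\theta^2[\mathrm{Var}(a_1)+\mathrm{Var}(b_1)/r]$ is positive at $\eta^*$. Then, with $\mathsf p$ or $\mathsf p^+$, for every $c>0$,*
$$\liminf\Pr\big(L_{\hat\eta}\ge\alpha-c/\sqrt n\big)\ge\Phi\big(c/\sigma-\Phi^{-1}(1-\delta)\big).$$

Proofs are in Appendices B and C.

## 5 Examples

### 5.1 Efficiency Advantages for Binary Summands

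Take $r=1$ and $\mu=\nu=\mathrm{Bernoulli}(0.7)$. Then $\tau=0.8$, $I^{\rm grp}\approx0.1517$ and $I^*\approx0.1646$. With the best bet, the wealth grows at the first rate for one grouping, for an average over 200 groupings, and for an average over $e^{\sqrt n}$ groupings. The average over all groupings grows at the second rate.

### 5.2 A Randomized Trial with an Exact Generator

With very accurate labels, the gain appears already at fixed $\delta$.

**Proposition 5.1.** *Let $w=\tilde w=B=\tilde B=\lambda=1$, and suppose that the generator reproduces $Y(1)$ almost surely. Let $n\to\infty$ and $N/n^2\to\infty$. Fix $c>0$, and let $\eta_n$ satisfy $L_{\eta_n}=\alpha-c/n$.*

1. *With $\mathsf p^+$, we have $\Pr(\hat\eta\le\eta_n)\to1$ whenever $c>\log(1/\delta)$.*
2. *Every rule that satisfies (1) for all outcome laws has $\limsup\Pr(\hat\eta\le\eta_n)\le\delta e^c$.*
3. *Rule (2) with any grouped p-value has $\limsup\Pr(\hat\eta\le\eta_n)\le\delta e^{c/(2-\alpha)}$.*

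Thus the optimal margin is $\log(1/\delta)/n$, and $\mathsf p^+$ attains it without being told that the generator is exact. At $\alpha=0.15$, the level used in [2], grouping requires a margin at least $1.85$ times as large.

## 6 Conclusion and Future Work

Fixing one grouping of the synthetic labels loses evidence that no one-sample mean test can restore. Averaging over all groupings produces a virtual sample that supports finite-sample inference and, with the refinement (6), removes the loss.

The exponent $I^*$ is optimal among tests that use only independence, nonnegativity and the mean constraint. We do not claim that it is optimal among procedures that also choose their own control variates. Two questions remain open: whether Gaffke's statistic itself is valid on the virtual sample, and how cheaply $\lambda$ can be chosen from the calibration data.

## Appendix A. Further Related Work

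**Mean testing:** For $h=x_1\cdots x_d$, the second inequality of Theorem 4.2 is due to [9] and is also proved in [10]. In that case, (5) extends the Clopper–Pearson p-value, as do the constructions of [10, 11], and it may coincide with the statistic of [10]. We claim no novelty for that case. Lemma B.2 combines the monotonicity argument of [9] with the certificate viewpoint of [10]. The new step is to use interlacing to build certificates for the roots.

**Finite free convolution:** Real-rootedness of the convolution goes back to Walsh; see [12]. Lemma B.1 is standard in the theory of hyperbolic and stable polynomials [13, 14]. Arizmendi and Johnston [15] study large deviations of permutation averages and compare the logarithmic potentials of free and classical convolution. Their comparison is the analytic counterpart of the strict gap in Theorem 4.4.

**Averaging and stratification:** Rao–Blackwellization is known to improve e-values [16]. Tests that optimize over unknown stratum means offer another way to avoid grouping [17]. The change-of-measure bounds below follow Bahadur [18], and the duality argument follows Honda and Takemura [19].

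## Appendix B. Proofs

In the setting of Theorem 4.2, write $W(s)=h((1-s)m+sx)$ and $h_i(s)=(\partial_ih)((1-s)m+sx)$. By multi-affinity, $h_i$ does not depend on $x_i$. By the chain rule,
$$\sum_i(x_i-m_i)h_i(s)=W'(s).\tag{8}$$

**Lemma B.1.** *For $x\ge0$, the ordered roots $z_j$ are real, nonnegative and nondecreasing in $x$. Moreover, $W(s)=\prod_j(1-s+sz_j)$, and $h_i=\sum_jc_{ij}W_j$ for some $c_{ij}\ge0$ depending on $x$.*

*Proof.* The polynomial $\chi(t)=h(tm-x)$ is real and monic. If $\operatorname{Im}t>0$ and $\operatorname{Im}u\ge0$, stability gives
$$\chi(t)+u\,(\partial_ih)(tm-x)=h(tm-x+ue_i)\ne0.$$
Taking $u=0$ shows that the roots are real.

Let $f(t)=(\partial_ih)(tm-x)/\chi(t)$. Then $\operatorname{Im}f\le0$ on the upper half-plane, since otherwise $u=-1/f(t)$ would contradict the display. A real rational function with this property has only simple poles, with positive residues. As $f$ vanishes at infinity, $f(t)=\sum_jc_{ij}/(t-z_j)$ with $c_{ij}\ge0$. Substituting $t=1-1/s$ and using homogeneity gives both formulas.

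Increasing $x_i$ by $u>0$ changes $\chi$ to $\chi\cdot(1-uf)$. This is the characteristic polynomial of $\operatorname{diag}(z)+uvv^\top$ with $v_j=\sqrt{c_{ij}}$, so no ordered root decreases. All roots are zero at $x=0$, which gives nonnegativity. ∎

**Lemma B.2.** *Let $x$ have independent nonnegative entries with $\mathbb Ex_i\le m_i$, and let $\mathcal A$ be an increasing Borel set. Let $S_i\ge0$ be integrable functions that do not depend on $x_i$. Let $J_i\ge0$ be functions on $\mathcal A$ that are nonincreasing in $x_i$. Suppose that $\sum_i(x_i-m_i)S_i\ge-1$ everywhere, and that on $\mathcal A$,*
$$\sum_i(x_i-m_i)J_i=1,\qquad(1-\delta)J_i\le\delta S_i\ \text{ for all }i.$$
*Then $\Pr(\mathcal A)\le\delta$.*

*Proof.* Let $g_i=(1-\delta)J_i$ on $\mathcal A$ and $g_i=\delta S_i$ elsewhere. Then $0\le g_i\le\delta S_i$, and $g_i$ is nonincreasing in $x_i$. Let $g_i^0$ denote $g_i$ with $x_i$ replaced by $m_i$. We have
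$$\mathbf 1_{\mathcal A}-\delta\le\sum_i(x_i-m_i)g_i\le\sum_i(x_i-m_i)g_i^0.$$
Each $g_i^0$ is nonnegative, integrable and independent of $x_i$. Hence the right side has nonpositive mean. ∎

**Proof of Theorem 4.2.** Let $S_i=\int_0^1h_i$. This is a nonnegative multi-affine function of the other observations, so it is integrable. By (8), $\sum_i(x_i-m_i)S_i=W(1)-1\ge-1$.

For the first inequality, take $\mathcal A=\{\mathsf p\le\delta\}$ and $J_i=\int_{s_0}^0h_i$. Since $W(s_0)=0$, (8) gives $\sum_i(x_i-m_i)J_i=1$. We use the following observation.

> (M) For $v\in[0,z_d]$, the factor $1-s+sv$ is nonnegative on $[s_0,1]$. It decreases in $v$ when $s<0$ and increases in $v$ when $s>0$.

When $x$ increases, the ordered roots increase and the interval $[s_0,0]$ shrinks. By (M), $\int_{s_0}^0W_d$ decreases and $\int_0^1W_d$ increases. Thus $\mathcal A$ is increasing.

By Lemma B.1 and (M), $h_i\ge0$ on $[s_0,0]$. Increasing $x_i$ leaves $h_i$ unchanged and shrinks this interval. Thus $J_i$ is nonnegative and nonincreasing in $x_i$.

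Deleting $z_d$ leaves a sorted vector that is coordinatewise no larger than the one left by deleting $z_j$. By (M), on $\mathcal A$ and for every $j$,
$$\frac{\int_{s_0}^0W_j}{\int_0^1W_j}\le\frac{\int_{s_0}^0W_d}{\int_0^1W_d}=\frac{\mathsf p}{1-\mathsf p}\le\frac\delta{1-\delta}.\tag{9}$$
Combining these inequalities with the weights $c_{ij}$ gives $(1-\delta)J_i\le\delta S_i$. Lemma B.2 applies.

For the second inequality, take $\mathcal A=\{\max_{[0,1]}W\ge1/\delta\}$, and let $s_1$ be the first point of $[0,1]$ where $W=1/\delta$. On $[0,1]$, $W(s)$ is nondecreasing in $x$. So $\mathcal A$ is increasing and $s_1$ is nonincreasing in $x$. By (8), Lemma B.2 applies with $J_i=\frac\delta{1-\delta}\int_0^{s_1}h_i$. ∎

**Proof of Proposition 4.1.** Let $\pi,\pi'$ be independent uniform permutations of the two samples. For $k\le n$,
$$A_k=\mathbb E_{\pi,\pi'}\prod_{l=1}^k\big(a_{\pi(l)}+b_{\pi'(l)}\big).\tag{10}$$
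Given $G$, choose one uniform member of each group, independently. Replacing each group mean by its chosen member preserves the expected product. When $G$ is uniform, the chosen members form a uniform injection into the controls. Expanding the product now gives the first equality in (3).

We use the Grace–Walsh–Szegő theorem [14]: if a symmetric multi-affine polynomial is evaluated at points of an open half-plane, then it takes the same value at $(u,\dots,u)$ for some $u$ in that half-plane. Apply it first to $a$ and then to $b$, with all entries in the upper half-plane. This gives $A_n(a,b)=(u+v)^n\ne0$, so $h=A_n$ is stable.

Let $m$ have entries $m_a$ on the first sample and $m_b$ on the second, where $m_a,m_b>0$ and $m_a+m_b=1$. By (10), $h(m)=1$, and $h((1-s)m+sx)$ equals the sum in (3). In particular, *it does not depend on the unknown split $(m_a,m_b)$*. Lemma B.1 gives the factorization and monotonicity, and comparison with constant samples gives the range.

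Comparing coefficients in (3) gives $U_k(z)=A_k$ for $k\le n$. For a vector $y$ of length $l$, we have $U_2(y)=\bar y^2-\hat v_y/l$. The cases $k=1,2$ therefore give (4). ∎

**Proof of Theorem 4.3.** Theorem 4.2 with $h=A_n$ covers $\mathsf p$ and $1/\max W$.

For $\mathsf p^+$, let $n_i\in\{n,N\}$ be the size of the sample containing observation $i$. Direct differentiation gives
$$\partial_iA_{k+1}=\frac{k+1}{n_i}A_k^{(i)}\qquad(k\ge0).\tag{11}$$
Hence $h_i=(n/n_i)W^{(i)}$ and $J_i=\int_{s_0}^0h_i=R_i/n_i$. Also $n\int_0^1W^{(i)}=\sum_{k<n}A_k^{(i)}$. The first inequality in (9) holds whenever $z_n>1$, so Lemma B.1 gives $\mathsf p^+\le\mathsf p$.

Now take $S_i=n_i^{-1}\sum_{k\ge0}A_k^{(i)}$. Euler's identity and (11) give $\sum_ix_iA_k^{(i)}/n_i=A_{k+1}$. Averaging $U_j$ over all single deletions from its sample gives $U_j$ if $j$ is less than the sample size, and zero otherwise. Hence $\sum_im_iA_k^{(i)}/n_i\le A_k$. Since $A_k=0$ for $k>n+N$,
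$$\sum_i(x_i-m_i)S_i\ge\sum_{k\ge0}(A_{k+1}-A_k)=-1.$$

It remains to show that $\mathsf p^+$ is nonincreasing in the data. The sum $\sum_kA_k^{(i)}$ is nondecreasing. For $n\ge2$, the polynomial $A_{n-1}^{(i)}$ is stable by the same argument as above. So $W^{(i)}(s)=\prod_{l<n}(1-s+sz_l^{(i)})$, with nonnegative $z_l^{(i)}$ that are nondecreasing in the data. They are at most $z_n$, because the representation of $f$ in Lemma B.1 has no zero above $z_n$. For $n=1$, $W^{(i)}=1$. By (M), $R_i$ is nonincreasing in every observation. Lemma B.2 therefore applies to $\mathcal A=\{\mathsf p^+\le\delta\}$.

Finally, $L$ is nonincreasing and right-continuous, so $\{\eta\ge0:L_\eta>\alpha\}=[0,\eta_0)$ for some $\eta_0$. For $\eta<\eta_0$, we have $\Pr(\hat\eta<\eta)\le\Pr(p_\eta\le\delta)\le\delta$. Letting $\eta\uparrow\eta_0$ proves (1). ∎

## Appendix C. Efficiency Guarantees

The inequality $1+x\le e^x$, applied to the factors of $W^{(i)}$, gives
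$$R_i\le\frac n{(n-1)(A_1^{(i)}-1)}\qquad\text{if } n\ge2\text{ and }A_1^{(i)}>1.\tag{12}$$
Likewise, the numerator of (5) is at most $1/D$ whenever $D=\sum_{l<n}(z_l-1)>0$.

**Proof of Theorem 4.4.**

*Step 1: duality.* The function $F$ is concave and upper semicontinuous on a compact triangle, so it has a maximum $F^*$. Along $(t,\,1-t/2,\,1-t/(2r))$, it starts at zero with derivative $\mathbb Ea_1+\mathbb Eb_1-1>0$. Thus $F^*>0$. Since $F\le0$ on the edge $\tau=0$, the maximizer has $\tau>0$.

The directional derivatives from the maximizer toward the three vertices are nonpositive. By monotone convergence,
$$\mathbb E\frac1{\xi+\tau a_1}\le1,\qquad\mathbb E\frac1{\omega+\tau b_1/r}\le1,\qquad\mathbb E\frac{a_1}{\xi+\tau a_1}+\mathbb E\frac{b_1}{\omega+\tau b_1/r}\le1.\tag{13}$$
Complete $\mu(da)/(\xi+\tau a)$ and $\nu(db)/(\omega+\tau b/r)$ to probability laws by adding mass at zero. By (13), the resulting joint law $P'$ satisfies $\mathcal H$. The true law $P$ obeys
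$$dP\le\Lambda_n\,dP',\qquad\Lambda_n=\prod_{i\le n}(\xi+\tau a_i)\prod_{j\le rn}(\omega+\tau b_j/r).$$
Hence $I^*\le F^*$. Conversely, the arithmetic–geometric mean inequality shows that $\Lambda_1$ has mean at most one under every pair $(\mu',\nu')$ in the definition of $I^*$. The variational inequality for relative entropy then gives $F^*\le I^*$. Therefore $n^{-1}\log\Lambda_n\to F^*=I^*$ almost surely.

*Step 2: upper bounds on exponents.* For any p-value for $\mathcal H$ and any $\epsilon>0$,
$$P\big(p\le e^{-n(I^*+2\epsilon)}\big)\le P\big(\Lambda_n>e^{n(I^*+\epsilon)}\big)+e^{-n\epsilon}\to0.\tag{14}$$

Write $Z=Z_1^G$, and let $s^*$ attain $I^{\rm grp}$. The derivatives toward $s=0$ and $s=1$ show that $1/(1-s^*+s^*Z)$ and $Z/(1-s^*+s^*Z)$ have means at most one. Tilting and adding mass at zero as before gives a one-sample null law. Thus (14) holds for grouped p-values, with $I^{\rm grp}$ and $W_G(s^*)$ in place of $I^*$ and $\Lambda_n$.

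The summands of $\log W_G(s^*)$ are integrable and bounded above. After truncating them from below, Hoeffding's inequality bounds the right side of (14) by $2e^{-c_\epsilon n}$ for some $c_\epsilon>0$. A union bound over $e^{o(n)}$ groupings gives the upper bound in part 1. The p-value $1/\max_sW_G(s)$ attains it by the law of large numbers.

*Step 3: attainment of $I^*$.* Let $\Pi=\prod_i(u+ta_i)\prod_j(v+tb_j)$, and let $\Pi_k$ be its part of degree $k$ in $t$. Integrating monomials gives
$$A_k=\frac1{n!\,N!}\iiint_{[0,\infty)^3}e^{-t-u-v}\,\Pi_k\,dt\,du\,dv.$$
The polynomial $\Pi_k$ has nonnegative coefficients. Restricting the integral to the orthant above any point $(t,u,v)$ therefore gives $A_k\ge e^{-t-u-v}\Pi_k(t,u,v)/(n!N!)$. Choose the point $(n\tau,n\xi,N\omega)$ and use $n!\le e\,n^{n+1/2}e^{-n}$ to obtain
$$A_k\ge\frac{\Lambda_n}{e^2\sqrt{nN}}\cdot\frac{\Pi_k}\Pi.\tag{15}$$
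Thus $\sum_kA_k\ge e^{n(I^*-o(1))}$. The same calculation after deleting observation $i$ removes one factor of $\Lambda_n$, and these factors are bounded above. So the bound also holds for $\sum_kA_k^{(i)}$, uniformly in $i$. By (12), $\max_iR_i=O(1)$. Hence $\mathsf p^+$ has exponent $I^*$.

The ratios $\Pi_k/\Pi$ form the law of a sum of independent Bernoulli variables with total mean
$$\sum_i\frac{\tau a_i}{\xi+\tau a_i}+\sum_j\frac{\tau b_j/r}{\omega+\tau b_j/r}\le n(\tau+o(1)),$$
by (13) and the law of large numbers. If $\tau<1$, Markov's inequality puts mass at least $1-\tau-o(1)$ on $k\le n$. Then (15) gives
$$\max_{[0,1]}W\ge\int_0^1W=\frac1{n+1}\sum_{k\le n}A_k\ge e^{n(I^*-o(1))}.$$
On $[0,1]$ we have $W_n\ge W/z_n$, with $z_n$ bounded, and the numerator of (5) is $O(1/n)$. This proves part 2.

To justify the remark on moderate signals, let uniformly bounded laws converge weakly to a nondegenerate pair whose means sum to one. By upper semicontinuity, any limit of maximizers has $F\ge0$ under the limiting pair. Strict Jensen's inequality gives $F<0$ there whenever $\tau>0$. Hence $\tau\to0$.

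*Step 4: comparison of the exponents.* Since $dP/\Lambda_1\le dP'$,
$$\mathbb E\big[(1-s^*+s^*Z)/\Lambda_1\big]\le1.$$
Jensen's inequality gives $I^{\rm grp}\le I^*$. Equality requires $1-s^*+s^*Z=\Lambda_1$ almost surely, and hence on the product of the supports. Suppose that neither law is a point mass, and fix $b_2,\dots,b_r$ at a positive support point. The mixed difference in $(a_1,b_1)$ vanishes on the left but not on the right, because $\tau>0$. So the inequality is strict.

For $s=\tau/(1+r)$, the arithmetic–geometric mean inequality gives $\Lambda_1^{1/(1+r)}\le1-s+sZ$. Hence $I^*\le(1+r)I^{\rm grp}$. For equality, take the point masses $a=c/(1+r)$ and $b=rc/(1+r)$ with $c>1$. Then $I^{\rm grp}=\log c$, while $F(1+r,0,0)=(1+r)\log c$. ∎

**Proof of Proposition 4.5.** It suffices to treat $\mathsf p$. First consider deterministic, uniformly bounded virtual samples with $\sqrt n(\bar z-1)\to\kappa$.

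Suppose that $\kappa$ is finite and $\hat v_z\to v>0$. Then $z_n\ge\sum z_l^2/\sum z_l\to1+v$, so $|s_0|$ stays bounded away from zero and infinity. Taylor expansion gives $W_n(u/\sqrt n)\to e^{u\kappa-u^2v/2}$. On any bounded interval $(-1,C]$ we have $\log(1+x)\le x-c_0x^2$ for some $c_0>0$, which provides a Gaussian envelope. By dominated convergence, $\mathsf p\to\Phi(-\kappa/\sqrt v)$.

If $\kappa=\infty$, the numerator of (5) is at most $1/D=o(n^{-1/2})$. The inequality $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ bounds $W_n$ below by a positive constant on $[0,n^{-1/2}]$. Hence $\mathsf p\to0$, whatever the variance.

Now let $E_n(\eta)=\sqrt n[\theta(\bar z-1)-(\alpha-L_\eta)]$. By (4), this is a sum of empirical processes of threshold indicators with bounded weights. By Donsker's theorem, it is uniformly $O_P(1)$ and asymptotically equicontinuous at $\eta^*$, and $E_n(\eta^*)\Rightarrow\mathcal N(0,\sigma^2)$. The sample variances converge uniformly in $\eta$.

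Choose $\eta_n$ with $L_{\eta_n}=\alpha-c/\sqrt n$, and consider $\eta\ge\eta_n$. Where $\alpha-L_\eta>n^{-1/4}$, the second deterministic limit gives $\mathsf p\to0$ uniformly in probability. The remaining values of $\eta$ converge uniformly to $\eta^*$. For them, $\theta^2\hat v_z\to\sigma^2$ and
$$\sqrt n\,\theta(\bar z-1)\ge c+E_n(\eta^*)-o_P(1).$$
Applying the deterministic limits along subsequences yields
$$\sup_{\eta\ge\eta_n}\mathsf p\le\Phi\big(-(c+E_n(\eta^*))/\sigma\big)+o_P(1).$$
When this supremum is at most $\delta$, we have $\hat\eta\le\eta_n$. The claim follows. ∎

**Proof of Proposition 5.1.** Here $\theta=2-\alpha$, $a_i=1/\theta$ and $b_j\in\{0,1/\theta\}$. At $\eta_n$, we have $\theta\bar b=1-\alpha+c/n+o_P(1/n)$.

*Part 1.* Let $\beta=\bar b-(2n+1)/N$. After deleting at most one observation, draw up to $2n$ controls without replacement. Every draw has conditional mean at least $\beta$, so $U_l\ge\beta^l$ for $l\le2n$. Uniformly in $i$,
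$$\sum_kA_k^{(i)}\ge\sum_{j<n}\theta^{-j}\sum_{l\le2n}\binom{j+l}j\beta^l=(1-o_P(1))\sum_{j<n}\frac{\theta^{-j}}{(1-\beta)^{j+1}}.$$
The last step uses Chebyshev's inequality for negative binomial laws with mean at most $n(1-\alpha+o_P(1))$ and variance $O_P(n)$. Since $\theta(1-\beta)=1-c/n+o_P(1/n)$, the right side equals $\theta n(e^c-1+o_P(1))/c$.

By (12), $R_i\le\theta n(1+o_P(1))/c$. Thus $\mathsf p^+\le e^{-c}+o_P(1)$ at $\eta_n$. Increasing $\eta$ leaves $a$ fixed and increases $b$, so the bound holds for all $\eta\ge\eta_n$.

*Part 2.* Fix $c'>c$ and keep the generator unchanged. Independently move each outcome $Y(1)$ that lies in $\Gamma_{\eta_n}$ outside it, with probability $\epsilon=c'/(n(1-L_{\eta_n}))$. The new risk at $\eta_n$ exceeds $\alpha$, so $\{\hat\eta\le\eta_n\}$ has probability at most $\delta$ under the new law. Let $K$ count the treated outcomes originally covered. Then
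$$\mathbb E\big[\mathbf 1\{\hat\eta\le\eta_n\}(1-\epsilon)^K\big]\le\delta.$$
Since $(1-\epsilon)^K\to e^{-c'}$ in probability, letting $c'\downarrow c$ proves the claim.

*Part 3.* At $\eta_n$, the grouped observations have mean $\gamma=1+c/(n\theta)$. Replacing each by zero with probability $1-1/\gamma$ gives a null sample, and no replacement occurs with probability $\gamma^{-n}$. Hence $\Pr(p_{\eta_n}\le\delta)\le\delta\gamma^n\le\delta e^{c/\theta}$. The summands are right-continuous step functions of $\eta$, so $\hat\eta\le\eta_n$ implies $p_{\eta_n}\le\delta$. ∎

## Appendix D. Algorithmic Properties and Complexity

At one value of $\eta$, the recursion for elementary symmetric polynomials gives $A_0,\dots,A_n$ in $O(nN)$ arithmetic operations. Only the largest root $z_n$ is needed, after which (5) is a ratio of polynomial integrals. By symmetry and (M), the maximum in (6) is attained by deleting the largest $a_i$ or the largest $b_j$. Thus $\mathsf p^+$ takes $O(N^2)$ operations and the same root computation. The summands change at no more than $N+2n$ values of $\eta$.
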